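# How to learn in HG with no memory but the current grammar: a polynomial error bound for random data with known frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error-driven learner is supposed to remember nothing but its current grammar. In Harmonic Grammar (HG), the Perceptron and its truncated variant can make exponentially many errors, and the classical efficient alternatives store additional information. This paper shows that no additional information is needed when underlying forms are sampled independently from a known distribution. For any finite typology T of HG grammars on n constraints, there is a randomized error-driven learner whose only states are the grammars in T and which reaches the target after an expected number of errors polynomial in n and log |T|. The bound involves no margin and holds under any restriction on the weights, including non-negativity. It concerns errors only: the updates are not gradual and are not claimed to be computable in polynomial time.

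*Keywords: Harmonic Grammar, error-driven learning, memoryless learning, efficiency*

## 1 introduction

A child cannot be expected to keep a record of the forms she has heard. Models of acquisition have therefore long favored learners which hold a single grammar, replace it when it fails on an incoming form, and then forget that form (Wexler and Culicover 1980; Gibson and Wexler 1994; Niyogi and Berwick 1996). Such a learner is *error-driven*, because only failures make it move. It is also *memoryless*, because the current grammar is all that survives from one datum to the next.

The theory of these learners asks whether they *converge*, that is, make finitely many errors. It also asks whether they are *efficient*, that is, make far fewer errors than a blind search through the typology would. Guarantees are most valuable when they are *constraint-independent*, so that they follow from the way constraints interact and require no assumptions about their content.

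In HG, grammars are defined by non-negative constraint weights, and error-driven learners usually adjust the weights through the Perceptron rule (Boersma and Pater 2016). Magri (2015) shows how to preserve convergence while keeping the weights non-negative, at the price of a possibly worse error bound. Efficiency is a more serious problem. These learners can make exponentially many errors in the number of constraints, whereas quadratically many suffice in Optimality Theory (OT; Tesar and Smolensky 1998). Magri (2016) concludes that the HG theory of error-driven learning has to be restricted to specific constraint sets. This leaves open whether the fault lies with the Perceptron or with the very idea of learning HG grammars without memory.

This paper answers that question for data sampled at random with known input frequencies. Section 2 defines the setting and reviews earlier work. Section 3 constructs, for every finite HG typology, a randomized memoryless learner whose expected number of errors is polynomial in the number of constraints and the logarithm of the number of grammars. Section 4 extends the guarantee to corrupted data, to slightly inexact frequencies, and to the possibly infinite typology defined by all integer weights. It also shows that, for arbitrary sets of HG grammars, neither the knowledge of the frequencies nor the dependence on the number of constraints can be dropped. Proofs are given in the appendices.

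## 2 memoryless error-driven learning

This section makes the learning scheme explicit and summarizes what is known about its efficiency.

### 2.1 Grammars and typologies

Fix a finite or countable set of underlying forms, or *inputs*. Each input $x$ has a finite or countable set of candidates. The $n$ constraints assign to each candidate $y$ a vector $C(x,y)$ of $n$ violation counts. A *grammar* is a function $g$ which selects a candidate $g(x)$ for every input. Its *difference vectors* are those in (1).

$$a=C(x,z)-C(x,g(x)),\qquad z\neq g(x) \tag{1}$$

The grammar is an *HG grammar* if some vector $\theta$ of non-negative weights satisfies $\langle\theta,a\rangle>0$ for all its difference vectors. It is an *OT grammar* if, for some ranking of the constraints, every difference vector has a non-zero entry and the highest-ranked such entry is positive.

A *typology* $T$ is any non-empty set of HG or OT grammars. The *complete HG typology* contains all HG grammars, and the complete OT typology contains all OT grammars. Smaller typologies arise from restrictions such as upper bounds on the weights or fixed orderings among them.

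### 2.2 The learning scheme

A target grammar $t\in T$ is fixed, together with a distribution $p$ which gives every input positive probability. The learner holds a current grammar $h\in T$ and repeats the steps in (2).

> (2) a. An input $x$ is drawn from $p$, independently of the past, and the learner receives $(x,y)$ with $y=t(x)$.
>
> b. If $h(x)=y$, nothing happens.
>
> c. Otherwise the learner has made an *error*. It replaces $h$ with a grammar of $T$ drawn from a distribution which depends only on $h$, $x$, and $y$.

I call this a *memoryless learner for $T$*. It has no weights, counter, or clock. Once it reaches the target, it stays there.

The update rule at step (2c) is fixed before learning starts. It may depend on $T$ and $p$, but not on $t$. This is the sense in which the frequencies are *known*. For instance, $p$ could be uniform over a finite universal base of inputs, or could assign each string a probability determined by its length.

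### 2.3 What is known about efficiency

Magri's (2015) bound for the truncated Perceptron is (3). Here $\rho$ is the largest norm of a difference vector, and $\mu$ is the margin of the difference vectors together with the $n$ unit coordinate vectors, his "dummy data".

$$(\rho/\mu)^2 \tag{3}$$

The margin can be exponentially small, and the resulting slowness is real. Take the $n$ vectors whose $k$th member has $+1$ in position $k$, $-1$ in all earlier positions, and zeros elsewhere. Integer weights consistent with them satisfy $\theta_n\ge 2^{n-1}$. A learner which starts at zero and moves weights in unit steps thus needs at least $2^{n-1}$ errors, in whatever order the data arrive.

With enough memory, the problem disappears. Cutting-plane methods learn threshold functions on a bounded integer grid with polynomially many errors (Maass and Turán 1994). For random errors from a known distribution, Angluin and Dohrn (2017) learn any finite class of two-valued functions with logarithmically many errors in expectation; Braverman et al. (2026) generalize their setting. These methods keep track of the hypotheses which are still compatible with past data.

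Part of that memory can be saved. Threshold functions are learnable from *statistical queries*, namely approximate averages over the data (Kearns 1998; Blum et al. 1998). A learner which makes $k$ such queries with tolerance $\tau$ can be simulated with $O(\log|T|\cdot\log(k/\tau))$ bits (Steinhardt, Valiant, and Wager 2016; see also Gonen, Lovett, and Moshkovitz 2020). That is still far more states than there are grammars. At the other extreme, the memoryless learner which guesses a random grammar after each error needs an amount of data proportional to the number of grammars, even in cases where a logarithmic amount suffices with memory (Nowak, Komarova, and Niyogi 2001).

To my knowledge, no constraint-independent polynomial bound was previously available for HG learners of the form (2).

## 3 an efficient memoryless learner

This section explains the difficulty posed by scheme (2) and describes an update rule which overcomes it.

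### 3.1 The problem of hidden memory

Scheme (2) takes the learner's state to be a grammar, and deliberately not a weight vector. Infinitely many weight vectors define the same grammar. An unrestricted reweighing rule could use this freedom to write past data into insignificant digits, and would then be memoryless in name only. The same loophole is known as padding in the theory of iterative learning (see Khazraei, Kötzing, and Seidel 2020, who prove convergence in the limit for half-spaces).

Scheme (2) closes the loophole. It provides exactly $|T|$ states, the fewest that any learner able to settle on each target can have. There is no spare room to record which data have been confirmed. Furthermore, each change of state is a change of grammar, and therefore alters which data the learner gets to react to.

If there are only $N$ inputs, a simple rule works. Order the inputs by decreasing probability. After an error on $x$, move if possible to a grammar which is right on $x$ and agrees with the current grammar on all earlier inputs, and otherwise stay put. Each error hits the first wrong input with probability at least $1/N$, so $N^2$ errors suffice in expectation. But the number of inputs grows exponentially with their length, and even binary constraints allow exponentially many difference vectors. A useful bound must not depend polynomially on $N$.

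### 3.2 The idea on a small example

Take two constraints and inputs $x_1,\dots,x_N$. Input $x_k$ has one candidate which violates $C_1$ exactly $2k-1$ times and another which violates $C_2$ twice. For $0\le j\le N$, the weights $(1,j)$ define the grammar $t_j$ which selects the first candidate exactly when $k\le j$. Binary search would work here, but the following method is the one that generalizes.

Give an error the value $+1$ if $C_2$ prefers the observed form to the learner's own output, and $-1$ otherwise. If the current grammar is drawn uniformly and the target is $t_j$, the average value is $(2j-N)/(N+1)$, counting zero when the target itself is drawn. Call this the *score* of $t_j$. Errors made by random grammars thus indicate whether the target's score lies above or below a threshold.

To accumulate this evidence, reserve some small disjoint random sets of grammars, called *pools*, and arrange them like the rungs of a ladder. After an error, the learner moves to a random member of the next pool up or down, with a bias given by the value of the error. Each pool is representative of the whole typology, so the drift is about the same on every rung. The learner therefore tends to leave at the top if the target's score is high and at the bottom if it is low. It then starts on a new ladder, built from the grammars on the corresponding side of the threshold.

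The outcome of the first ladder need not be stored. Every grammar used on the second ladder lies on the chosen side of the threshold, and so carries that outcome with it. Grammars with scores too close to the threshold are set aside and searched separately.

The method needs an evaluation of errors under which the scores are well spread out, however similar the remaining grammars are. Appendix A.2 shows that one always exists, with standard deviation at least $1/(6n)$. This is the only place where the HG mode of constraint interaction is used.

### 3.3 The update rule

The grammars of a finite typology are arranged in a forest of binary trees, constructed in Appendix A.4. Each node owns a *block* of grammars, and the blocks partition $T$. The block of an internal node is divided into pools $S_i$ with $-\ell<i<\ell$. An internal node also has a *test* $q:\mathbb R^n\to\{-1,0,1\}$, a *threshold* $\beta\in[-1,1]$, and possibly an upper and a lower child. The integer $\ell$ and the integers $L$ and $H$ used below are specified in (10).

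To *enter* a leaf is to draw a grammar uniformly from its block. To enter an internal node is to draw uniformly from its whole block with probability $1/L$, which I call a *guess*, and uniformly from $S_0$ otherwise. To *restart* is to enter a uniformly chosen root. After an error of $h$ on $(x,y)$, the learner computes $a=C(x,h(x))-C(x,y)$ and applies (4).

> (4) With probability $1/H$, restart. Otherwise:
>
> a. if $h$ lies in the block of a leaf, restart;
>
> b. if $h$ lies in the pool $S_i$ of an internal node, let $i'=i+1$ with probability $\frac12+\frac14(q(a)-\beta)$, and $i'=i-1$ otherwise. If $|i'|<\ell$, draw the new grammar uniformly from $S_{i'}$. If $i'=\ell$ or $i'=-\ell$, enter the upper or the lower child respectively, or restart if that child is missing.

The current grammar determines its own node and pool. Hence (4) is an instance of (2c). Guesses are needed because the target may itself be one of the grammars reserved for a pool.

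### 3.4 Efficiency of the update rule

For a finite typology, write $\Lambda=\max\{2,\lceil\log_2|T|\rceil\}$. Appendix A.5 proves the main result.

**Theorem 1** *Let $T$ be any finite typology on $n$ constraints, and let $p$ give every input positive probability. There is a randomized memoryless learner for $T$, depending on $T$ and $p$, with the following property. For every target and every initial grammar in $T$, if inputs are drawn independently from $p$, the learner reaches the target with probability one and its expected number of errors is at most*

$$c\,(n\Lambda)^{10}, \tag{5}$$

*where $c$ is an absolute constant.*

The exponent has not been optimized. Bound (5) does not depend on the margin, on the radius, on the number of inputs or candidates, or on how skewed $p$ is. It also shows no price for keeping the weights non-negative. Any restriction on the weights shrinks $T$ and can only lower the bound, and the learner obeys the restriction at every step.

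Counting the grammars in a complete typology (Appendix A.6) gives constraint-independent guarantees.

**Theorem 2** *In the setting of Theorem 1, suppose that $T$ is the complete HG typology and that all violation differences are at most $M\ge1$ in absolute value. Then $T$ is finite and the expected number of errors is bounded by a polynomial in $n$ and $\log(2M+1)$. If $T$ is the complete OT typology, it is bounded by a polynomial in $n$, with no assumption on the violation differences.*

Thus, for any set of binary constraints, the complete HG typology can be learned without memory from random data with known frequencies, with polynomially many errors in expectation.

## 4 extensions and limits

This section relaxes some assumptions of Theorem 1 and shows that two others are needed.

### 4.1 Corrupted data and inexact frequencies

Theorem 1 holds from every initial grammar, so the learner recovers from any disturbance. Call a datum *corrupted* if it is an arbitrary input-candidate pair inserted into the stream, at a time and with a content which may depend on the run so far.

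**Theorem 3** *Train the learner of Theorem 1 on inputs drawn independently from a distribution $p'$ with $|p'(x)/p(x)-1|\le 1/(1536\,n\Lambda)$ for all $x$, and insert at most $b$ corrupted data. The expected number of errors is at most*

$$b+(b+1)\,c\,(n\Lambda)^{10}. \tag{6}$$

### 4.2 Infinite typologies

When inputs can be arbitrarily long, violation differences may be unbounded. The radius in (3) is then infinite, and the HG typology may be infinite too. A polynomial guarantee still holds for grammars with integer weights.

**Theorem 4** *Let $T$ consist of all HG grammars definable by non-negative integer weights, with no bound on the violation differences. Let $p$ give every input positive probability. There is a randomized memoryless learner for $T$, depending on $T$ and $p$ and starting from a suitably drawn initial grammar, with the following property. If the target is definable by integer weights at most $W$, where $W\ge2$, and inputs are drawn independently from $p$, the expected number of errors is bounded by a polynomial in $n$ and $\log W$. The learner does not depend on $W$.*

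For comparison with (3), suppose that the target's difference vectors have finite radius $\rho$, and let the unit vector $u$ attain the margin $\mu$. Rounding up the entries of $(2\sqrt n\rho/\mu)\,u$ gives integer weights for the target, since rounding changes each scalar product by at most $\sqrt n\rho$. The bound of Theorem 4 is then polynomial in $n$ and the *logarithm* of (3).

### 4.3 What cannot be improved

Theorem 1 covers arbitrary sets of HG grammars. At that level of generality, the learner must know something about the frequencies, even if it has unlimited memory.

**Theorem 5** *For every $k\ge1$, there are $2k+1$ binary constraints and a typology $T$ of $2^k$ HG grammars with the following property. Take any randomized error-driven learner whose grammars lie in $T$ and whose updates may depend on all its past errors, but not on $p$. For some target in $T$ and some positive $p$, its expected number of errors is at least $|T|/8$.*

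The dependence on $n$ in (5) is also needed. It marks a real difference from learners with memory, since the logarithmic bound of Angluin and Dohrn applies to the typology in the next theorem.

**Theorem 6** *There is a constant $\alpha>0$ such that, for every sufficiently large power of two $n$, some typology of $n$ HG grammars on $n$ binary constraints has the following property. With uniformly distributed inputs, every memoryless learner for it makes at least $n^\alpha/4$ errors in expectation on some target.*

Theorem 5 adapts the classical example of singleton sets (Angluin 1988), and Theorem 6 follows from Raz (2016). Both use restricted typologies, not complete ones.

## 5 conclusions

The exponential behavior of the HG Perceptron, truncated or not, is not forced by the absence of memory. When inputs are drawn independently with known frequencies, every finite HG typology has a learner which stores only its current grammar and whose expected number of errors is polynomial in $n$ and $\log|T|$ (Theorems 1 and 2). This learner tolerates corrupted data (Theorem 3) and extends to unbounded violation differences for integer weights (Theorem 4).

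These are existence results. The update rule is a large table, its moves are not gradual, and its polynomial bound has a high degree, so it is not offered as a model of child acquisition. It remains open whether a gradual or efficiently computable rule can achieve a comparable guarantee. It also remains open whether *complete* HG typologies have efficient memoryless learners when the frequencies are unknown or the data are ordered adversarially.

## A appendices

### A.1 Putting vectors in isotropic position

The following subspace version of Forster's (2002) theorem is known (Hopkins et al. 2020; Diakonikolas, Kane, and Tzamos 2021). A proof is included for completeness.

**Lemma 1** *Let $A_0$ be a finite non-empty set of non-zero vectors in $\mathbb R^n$, with positive masses $Q(a)$. There are a subspace $V\ne\{0\}$, an invertible linear map $B$ on $V$, and a number $\lambda\ge Q(A_0)/n$ such that the unit vectors $\hat a=Ba/\|Ba\|$ satisfy*

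$$\sum_{a\in A_0\cap V}Q(a)\,\langle v,\hat a\rangle^2=\lambda\qquad\text{for every unit vector }v\in V. \tag{7}$$

*Proof.* The ratio $Q(A_0\cap V)/\dim V$ takes finitely many values. Let $\lambda$ be its maximum, which is at least $Q(A_0)/n$. Let $V$ attain it with the smallest possible dimension $d$. If $d=1$, the identity map works. Assume $d\ge2$, and let $w$ be $Q$ restricted to $A_0\cap V$ and normalized to total mass one. By the choice of $V$, there is $\eta>0$ such that every non-zero proper subspace $U$ of $V$ has $w(U)\le\dim U/d-\eta$.

Consider $F(B)=\sum_a w(a)\ln\|Ba\|$ on the symmetric positive definite maps of determinant one. I claim that a minimizing sequence is bounded. Suppose not. Write the eigenvalues of its members as $\nu_1\ge\dots\ge\nu_d$. Pass to a subsequence along which $\nu_1\to\infty$ and the corresponding orthonormal eigenvectors converge to $e_1,\dots,e_d$.

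Let $i(a)$ be the least $i$ with $\langle a,e_i\rangle\ne0$. Along the subsequence, $\ln\|Ba\|\ge\ln\nu_{i(a)}-O(1)$. For $1\le i<d$, the vectors with $i(a)>i$ lie in a subspace of dimension $d-i$, so those with $i(a)\le i$ have mass at least $i/d+\eta$. Summation by parts gives

$$\sum_a w(a)\ln\nu_{i(a)}\ \ge\ \ln\nu_d+\sum_{i<d}\Big(\frac id+\eta\Big)\ln\frac{\nu_i}{\nu_{i+1}}\ =\ \eta\ln\frac{\nu_1}{\nu_d},$$

where the equality uses $\prod_i\nu_i=1$. Since $\nu_d\le1$, this forces $F\to\infty$, a contradiction.

Hence $F$ has a minimizer $B$. By polar decomposition, $B$ also minimizes $F$ among all maps of determinant one. For a unit vector $v\in V$, the map $Z=vv^\top-I/d$ has trace zero, so the derivative of $F(e^{rZ}B)$ vanishes at $r=0$. This says that $\sum_a w(a)\langle v,\hat a\rangle^2=1/d$, which is (7). ∎

### A.2 A test which spreads the scores

Only property (8) of HG and OT grammars will be used.

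> (8) For every finite set of difference vectors of the grammar, some $\theta$ has a positive scalar product with each of them.

For HG this holds by definition. For OT, let $M$ bound the absolute values of the entries in the finite set, and give the $k$th-ranked constraint the weight $(M+1)^{-k}$.

For distinct $h,t\in T$, let $P_{h,t}$ be the distribution of $C(x,h(x))-C(x,t(x))$ when $x$ is drawn from $p$ conditionally on $h(x)\ne t(x)$. It is supported on difference vectors of $t$. Exchanging the two grammars leaves the conditioning event unchanged, so $P_{t,h}(-a)=P_{h,t}(a)$. The same symmetry underlies the argument of Angluin and Dohrn (2017).

Given a test $q$, let $m(h,t)$ be the expectation of $q$ under $P_{h,t}$, and put $m(t,t)=0$. The *score* of $t$ in a finite set $G\subseteq T$ is

$$m(t)=\frac1{|G|}\sum_{h\in G}m(h,t).$$

**Lemma 2** *For every finite $G\subseteq T$ with $|G|\ge3$, there is a test $q:\mathbb R^n\to\{-1,0,1\}$ such that the score of a uniformly drawn $t\in G$ has variance at least $1/(36n^2)$.*

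*Proof.* Define the measures

$$Q_t=\frac1{|G|}\sum_{h\in G\setminus\{t\}}P_{h,t},\qquad Q=\frac1{|G|}\sum_{t\in G}Q_t.$$

The measure $Q$ is symmetric under $a\mapsto-a$. Its support is countable and excludes $0$, and its total mass is $1-1/|G|\ge2/3$. Choose a finite symmetric subset $A_0$ of its support with $Q(A_0)\ge1/2$. Apply Lemma 1 and put $A=A_0\cap V$. Then $A$ is symmetric and $\lambda\ge1/(2n)$.

For each $t\in G$, there is a unit vector $u_t\in V$ such that $\langle u_t,\hat a\rangle\ge0$ whenever $a\in A$ and $Q_t(a)>0$. If there is no such $a$, any unit vector will do. Otherwise, take $\theta$ from (8), project it orthogonally onto $V$, apply $(B^\top)^{-1}$, and normalize.

Define unit vectors in $V\oplus(V\otimes V)$ by

$$\varphi(a)=\tfrac1{\sqrt2}\,(\hat a,\ \hat a\otimes\hat a),\qquad \psi_t=\tfrac1{\sqrt2}\,(u_t,\ -u_t\otimes u_t).$$

Their scalar product is $(r-r^2)/2$, where $r=\langle u_t,\hat a\rangle$. When it is summed over $A$ against $Q_t$, the result is non-negative, because $0\le r\le1$ on the support of $Q_t$. When it is summed against $Q$, the linear term cancels by symmetry and the quadratic term gives $-\lambda/2$ by (7). Hence (9) holds for every $t\in G$.

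$$\sum_{a\in A}\big(Q_t(a)-Q(a)\big)\langle\psi_t,\varphi(a)\rangle\ \ge\ \frac1{4n} \tag{9}$$

It remains to turn $\varphi$ into a test. This is done by Gaussian rounding, as in Alon and Naor (2006). Let $\omega$ be a standard Gaussian vector in $V\oplus(V\otimes V)$. Put $q_\omega(a)=\operatorname{sign}\langle\omega,\varphi(a)\rangle$ on $A$, and $q_\omega=0$ elsewhere. Under this test, the score of $t$ minus the mean score is

$$D_\omega(t)=\sum_{a\in A}\big(Q_t(a)-Q(a)\big)\,q_\omega(a).$$

For unit vectors $\psi$ and $\varphi$, splitting $\psi$ into components parallel and orthogonal to $\varphi$ shows that

$$\mathbb E\big[\langle\omega,\psi\rangle\operatorname{sign}\langle\omega,\varphi\rangle\big]=\sqrt{2/\pi}\,\langle\psi,\varphi\rangle.$$

Thus (9) gives $\mathbb E[\langle\omega,\psi_t\rangle D_\omega(t)]\ge\sqrt{2/\pi}/(4n)$. By the Cauchy–Schwarz inequality, $\mathbb E[D_\omega(t)^2]\ge1/(8\pi n^2)>1/(36n^2)$. Averaging over $t$ shows that some $\omega$ yields the required variance. ∎

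### A.3 Choosing the threshold

The threshold must leave many grammars on each side and few near itself. Placing thresholds so that a noisy estimate yields a canonical answer is the idea behind replicable statistical queries (Impagliazzo et al. 2022). The proof below is a region-growing argument in the style of Leighton and Rao (1999).

**Lemma 3** *Let the numbers $m(t)\in[-1,1]$, for $t\in G$, have variance at least $\sigma^2$, where $\sigma>0$. Let $0<\kappa\le1$ and $\tau=\kappa\sigma/8$. There are $\beta\in[-1,1]$ and a partition of $G$ into $G^-,G^0,G^+$ such that $m\le\beta-\tau$ on $G^-$, $m\ge\beta+\tau$ on $G^+$, and*

$$\min\{|G^-|,|G^+|\}\ge\frac{\sigma^2}{20}|G|,\qquad |G^0|\le\kappa\min\{|G^-|,|G^+|\}.$$

*Proof.* Let $m_0$ be a median. The mean of $(m-m_0)^2$ is at least $\sigma^2$. After changing all signs if necessary, the mean of $\max\{m-m_0,0\}^2$ is therefore at least $\sigma^2/2$. Let $f_j$ be the fraction of grammars with $m>m_0+2j\tau$, so that $f_0\le1/2$.

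Suppose that some $j\ge0$ satisfies $f_{j+1}\ge\sigma^2/20$ and $f_j\le(1+\kappa)f_{j+1}$. Take $\beta=m_0+(2j+1)\tau$, $G^-=\{m\le\beta-\tau\}$, and $G^+=\{m>\beta+\tau\}$. The parts $G^-,G^0,G^+$ have relative sizes $1-f_j\ge1/2$, $f_j-f_{j+1}$, and $f_{j+1}\le 1/2$, so both inequalities hold. Since $G^-$ and $G^+$ are non-empty, $\beta\in[-1,1]$.

If no such $j$ exists, induction gives $f_j\le\max\{\sigma^2/20,\ \frac12(1+\kappa)^{-j}\}$. The mean of $\max\{m-m_0,0\}^2$ is then

$$\int_0^2 2r\Pr[m-m_0>r]\,dr\ \le\ \frac{\sigma^2}5+2\tau^2\sum_{j\ge0}\frac{2j+1}{(1+\kappa)^{j}}.$$

The series equals $(1+\kappa)(2+\kappa)/\kappa^2\le6/\kappa^2$. The right-hand side is thus at most $\sigma^2/5+3\sigma^2/16<\sigma^2/2$, a contradiction. ∎

### A.4 Construction of the forest

In this appendix and the next, $T$ is finite and $\Lambda$ may be any integer at least $\max\{2,\log_2|T|\}$. Fix the parameters in (10).

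$$\begin{gathered}\sigma=\frac1{6n},\qquad \kappa=\frac1{2\Lambda},\qquad \tau=\frac{\kappa\sigma}8=\frac1{96\,n\Lambda},\qquad L=720\,n^2\Lambda,\\ \ell=\Big\lceil\frac2\tau\ln(4L)\Big\rceil,\qquad s=\frac{64\Lambda}{\tau^2},\qquad K=2\ell s,\qquad H=\frac{16L\ell}\tau\end{gathered} \tag{10}$$

**Lemma 4** *Let $G\subseteq T$ have more than $K$ members, and fix a test. There are disjoint pools $S_i\subseteq G$, for $-\ell<i<\ell$, each of size $s$, such that every pool and every $t\in G$ satisfy*

$$\Big|\frac1s\sum_{h\in S_i}m(h,t)-m(t)\Big|\le\frac\tau4. \tag{11}$$

*Proof.* Choose the disjoint pools uniformly at random. Each is a sample without replacement from $G$. By Hoeffding's (1963) inequality, the mean of such a sample of $s$ numbers in $[-1,1]$ differs from the population mean by more than $\varepsilon$ with probability at most $2e^{-s\varepsilon^2/2}$. Thus (11) fails for a given pair $(i,t)$ with probability at most $2e^{-2\Lambda}$. There are at most $|G|^2\le4^\Lambda$ pairs, and $2(4/e^2)^\Lambda<1$ for $\Lambda\ge2$. ∎

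A tree is grown from a non-empty set $G\subseteq T$ as follows. If $|G|\le K$, it consists of a single leaf with block $G$. Otherwise its root is an internal node. Lemma 2 supplies the test, Lemma 3 supplies the threshold and the sets $G^-,G^0,G^+$, and Lemma 4 supplies the pools. The block $S$ of the node is the union of the pools. The upper and lower subtrees are grown from $G^+\setminus S$ and $G^-\setminus S$, when these are non-empty. The grammars in $G^0\setminus S$ are *deferred*.

The first tree is grown from $T$. Each further tree is grown from all the grammars deferred in the preceding tree, until none is deferred.

**Lemma 5** *The forest has $R\le\Lambda+1$ trees. Every node has fewer than $L$ proper ancestors. The blocks partition $T$, and each has at most $K$ members.*

*Proof.* By Lemma 3, the set of a child has at most $1-1/(720n^2)$ times the size of the set of its parent. A node at depth $L$ would have a set of size at most $e^{-\Lambda}2^\Lambda<1$, so there is no such node.

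Next, a tree grown from $G$ defers at most $\kappa|G|\log_2|G|$ grammars. This is clear for a leaf. For an internal root, let $k_1\le k_2$ be the sizes of $G^-$ and $G^+$ in increasing order. By Lemma 3 and induction, the number of deferred grammars is at most

$$\kappa k_1+\kappa k_1\log_2k_1+\kappa k_2\log_2k_2=\kappa\big(k_1\log_2(2k_1)+k_2\log_2k_2\big)\le\kappa|G|\log_2|G|.$$

As $\kappa=1/(2\Lambda)$, each tree defers at most half of its grammars, and so $R\le\Lambda+1$. The claims about the blocks hold by construction. ∎

### A.5 Proof of Theorems 1 and 3

Let the inputs be drawn from a distribution $p'$ as in Theorem 3; this includes $p'=p$. For the moment there are no corrupted data. Fix the target $t$, and let $v$ be the node whose block contains it.

*Step 1: a single ladder.* Consider a proper ancestor of $v$. Suppose that the path to $v$ goes through its upper child; the other case is symmetric. Then $t$ lies in none of its pools and has score at least $\beta+\tau$.

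Write $\delta=1/(1536n\Lambda)=\tau/16$. After conditioning on any non-empty set of inputs, the ratio of $p'$ to $p$ differs from one by at most $2\delta/(1-\delta)\le\tau/4$. Hence the expectation of $q$ at an error of $h$ differs from $m(h,t)$ by at most $\tau/4$. Together with (11), this shows that the expectation of $q$ at the next error is at least $\beta+\tau/2$ whenever the current grammar has just been drawn uniformly from a pool.

Start from a uniform member of $S_0$, and ignore the restart coin in the first line of (4). The pool index then performs a random walk, with one step per error, which moves up from every rung with probability at least $\frac12+\frac\tau8$. Such ladders are the classical device for testing hypotheses with finite memory (Hellman and Cover 1970).

Put $\xi=(1-\tau/4)/(1+\tau/4)\le e^{-\tau/2}$. The quantity $\xi^{\,i}$ is a supermartingale, so the walk exits at $-\ell$ with probability at most $\xi^\ell\le1/(4L)$. Its drift is at least $\tau/4$ per step, so its expected duration is at most $4\ell/\tau$.

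*Step 2: a single cycle.* A *cycle* begins with a restart and ends at the next restart or when the target is reached. Every error triggers a restart with probability at least $1/H$. A cycle therefore contains at most $H$ errors in expectation.

To bound the probability that a cycle reaches the target, sample in advance one independent walk as in Step 1 for each proper ancestor of $v$. Sample all other random choices independently of these walks. The cycle reaches the target if the following five independent events occur.

1. The restart selects the tree containing $v$. This has probability $1/R$.
2. No guess is made on entering a proper ancestor of $v$. This has probability at least $(1-1/L)^L\ge1/4$.
3. All the walks exit toward $v$, and their total duration is at most $H$. The first condition fails with probability at most $1/4$ by a union bound. The second fails with probability at most $1/4$ by Markov's inequality, since the expected total is at most $4L\ell/\tau=H/4$. So this event has probability at least $1/2$.
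4. The first $H$ tosses of the restart coin produce no restart. This has probability $(1-1/H)^H\ge1/4$.
5. The grammar drawn on entering $v$ is $t$. This has probability at least $1/(LK)$.

A cycle thus reaches the target with probability at least

$$\gamma=\frac1{32\,RLK}. \tag{12}$$

*Step 3: the whole run.* From any initial grammar, at most $H$ errors are made in expectation before the first restart or the arrival at the target. Later cycles are independent and identically distributed. The $k$th one takes place with probability at most $(1-\gamma)^{k-1}$. The expected total number of errors is therefore at most $H+H/\gamma$. By (10) and Lemma 5,

$$H=O\big(n^4\Lambda^3\log(n\Lambda)\big),\qquad 1/\gamma=O\big(n^5\Lambda^6\log(n\Lambda)\big). \tag{13}$$

The total is $O((n\Lambda)^9\log^2(n\Lambda))$, which implies (5). Every input has positive probability, so every grammar other than $t$ eventually errs. Since the number of errors is almost surely finite, the learner almost surely reaches $t$. This proves Theorem 1.

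Finally, at most $b$ corrupted data cause at most $b$ errors themselves and divide the run into at most $b+1$ stretches. Conditionally on the past, each stretch is an initial segment of an uncorrupted run from some grammar in $T$. Each therefore contributes at most (5) in expectation. This gives (6) and proves Theorem 3. ∎

### A.6 Proof of Theorems 2 and 4

*Proof of Theorem 2.* There are $N<(2M+1)^n$ non-zero integer vectors with entries in $[-M,M]$. The hyperplanes orthogonal to them divide $\mathbb R^n$ into at most $\sum_{i\le n}\binom Ni\le(N+1)^n$ open regions. An HG grammar has finitely many distinct difference vectors, so they are all positive on at least one entire region. No region serves two different grammars, because two different grammars have a pair of opposite difference vectors. Hence $\log_2|T|\le n^2\log_2(2M+1)$. For OT, $|T|\le n!$. Both claims now follow from Theorem 1. ∎

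*Proof of Theorem 4.* Assign each grammar to $T_j$, where $j\ge1$ is least such that the grammar is definable by integer weights at most $2^j$. Then $|T_j|\le(2^j+1)^n$. For each non-empty $T_j$, build the forest and the rule (4) with $\Lambda=2nj$. Write $H_j$ and $\gamma_j$ for the resulting values of $H$ and $\gamma$.

Modify restarts as follows. First choose a non-empty $T_j$ with probability $\pi_j$ proportional to $j^{-5}$, and then enter a uniformly chosen root of its forest. Draw the initial grammar in the same way. The sets $T_j$ are disjoint, so the resulting learner is memoryless.

A cycle stays within a single $T_i$, and thus contains at most $\sum_i\pi_iH_i$ errors in expectation. If the target lies in $T_j$, Step 2 of Appendix A.5 shows that a cycle reaches it with probability at least $\pi_j\gamma_j$. By (13), the expected number of errors is at most

$$\frac{\sum_i\pi_iH_i}{\pi_j\gamma_j}=\frac{j^5}{\gamma_j}\sum_{i:\,T_i\neq\emptyset}i^{-5}H_i=O\big(n^{18}j^{11}\log^2(2nj)\big).$$

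Since $j\le\lceil\log_2W\rceil$, the claim follows. ∎

### A.7 Proof of Theorems 5 and 6

*Proof of Theorem 5.* Take a constraint $C_0$ and constraints $C_{i,0},C_{i,1}$ for $1\le i\le k$. For each $v\in\{0,1\}^k$, the input $x_v$ has two candidates. Candidate $y$ violates only $C_0$, once. Candidate $z$ violates each constraint $C_{i,1-v_i}$ once, and no others.

For $u\in\{0,1\}^k$, let $g_u$ be the grammar with weight $1$ on $C_0$, weight $2$ on each $C_{i,u_i}$, and weight $0$ elsewhere. The penalty of $z$ on $x_v$ is twice the Hamming distance between $u$ and $v$. Hence $g_u$ selects $z$ on $x_u$ and $y$ on every other input. Let $T$ consist of these $N=2^k$ grammars.

Consider the reference run in which the learner, whenever it holds $g_v$, is told that it has erred on the datum $(x_v,y)$. The first $N/2$ grammars of this run cover at most half of $T$. Some $g_u$ is therefore absent from them with probability at least $1/2$.

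Take $g_u$ as the target. Let $p$ be proportional to $1/N$ on $x_u$ and to $1$ on every other input. A grammar $g_v\ne g_u$ errs only on $x_v$ and $x_u$, and its next error is on $(x_v,y)$ with probability at least $1-1/N$. The actual run can thus be coupled with the reference run so that it makes $N/2$ errors with probability at least $\frac12(1-1/N)^{N/2}\ge\frac14$. The expected number of errors is at least $N/8$. ∎

*Proof of Theorem 6.* Raz (2016) proves the following. For every $c_0<1/20$, there is $\alpha>0$ with this property. Let $u$ be uniform in $\{0,1\}^k$, and let a branching program of width at most $2^{c_0k^2}$ and length at most $2^{\alpha k}$ read samples $(x,\langle u,x\rangle\bmod2)$, with the $x$ independent and uniform in $\{0,1\}^k$. Then the program outputs $u$ with probability $O(2^{-\alpha k})$. Fix $c_0=1/25$.

Let $n=2^k$. Take the inputs $x\in\{0,1\}^k$, each with the candidates $0$ and $1$. For each $u\in\{0,1\}^k$, let the constraint $C_u$ assign one violation to the candidate which differs from $\langle u,x\rangle\bmod2$. Putting all the weight on $C_u$ defines the grammar $x\mapsto\langle u,x\rangle\bmod2$. Let $T$ consist of these $n$ grammars.

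Suppose that a memoryless learner makes at most $E$ errors in expectation on every target. A wrong grammar errs on exactly half of the inputs, so the expected number of data before convergence is at most $2E$. After $\lfloor4E\rfloor$ data, the learner therefore holds the target with probability at least $1/2$. Fixing its random choices suitably yields a branching program of width $2^k$ and length $\lfloor4E\rfloor$ which succeeds with probability at least $1/2$ on a uniform target. For large $k$, Raz's theorem forces $4E>2^{\alpha k}=n^\alpha$. ∎
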